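# Barely Two Moments: The Tails of Stochastically Controlled Stochastic Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCSG method of Lei and Jordan ends each epoch after a geometric number of updates with mean $B$. It is stable in mean square with a stepsize of order $1/L$. We determine which higher moments of its error stay bounded. For every $p>2$, the critical stepsize for the $p$-th moment on smooth, strongly convex finite sums is of order $L^{-1}B^{-(p-2)/(4p-4)}$. Below it we prove a dimension-free linear rate in $L^p$, down to a noise floor. Above it the moment grows exponentially on a problem in the plane. At a small constant stepsize, the worst-case number of bounded moments is $2+\Theta(1/\log B)$.

## 1 Introduction

We consider the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
with smooth convex components and a strongly convex average. Methods of the SVRG family [2] solve it in epochs. Each epoch fixes a *snapshot*, estimates the gradient there, and uses the estimate to correct a sequence of stochastic gradient steps.

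The stochastically controlled stochastic gradient (SCSG) method [1] takes the estimate from a batch of size $B$ and stops the epoch at a geometric time with mean $B$. The iterate reached at that time is the next snapshot. Lei and Jordan proved that, in expectation and up to a logarithm, SCSG does at least as well as stochastic gradient descent (SGD).

Random stopping works because a randomly chosen iterate obeys the same bound on the expected objective as an average of iterates. That argument says nothing about higher moments. A random time can catch the algorithm during a brief excursion, and the snapshot then turns the excursion into noise for a whole epoch. We therefore ask: **how many moments does the error of SCSG have?** In particular, does the suboptimality have bounded variance?

In the worst case, it does not. For each $p>2$ we show that the critical stepsize for $\mathbb E\|\tilde x_T-x^*\|^p$ to stay bounded satisfies
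$$\eta L\asymp B^{-a_p},\qquad a_p=\frac{p-2}{4(p-1)},\tag{1}$$
with constants depending only on $p$. Bounded variance of the suboptimality thus requires $\eta L\lesssim B^{-1/6}$. At a constant stepsize, the error can have a power-law tail with exponent arbitrarily close to $2$, on a problem where the iterates of SGD are surely bounded. The threshold (1) also holds for $B=n$, that is, for SVRG with geometric epochs.

Section 2 fixes the setting and reviews earlier work. Section 3 gives the two sides of (1). Section 4 shows that the dependence on $B$ disappears for averaged snapshots and for quadratic problems. The proofs are in the appendices.

## 2 Notation, Assumptions and Algorithm

We write $\|\cdot\|$ for the Euclidean norm, $t_\pm=\max\{\pm t,0\}$, and $\nabla f_{\mathcal I}=|\mathcal I|^{-1}\sum_{i\in\mathcal I}\nabla f_i$. The assumptions are those of [1].

**A1.** Each $f_i$ is convex with $L$-Lipschitz gradient.

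**A2.** $f$ is $\mu$-strongly convex for some $\mu>0$.

Let $x^*$ be the minimizer, $F=f-f(x^*)$ and $\kappa=L/\mu$. For $p\ge2$, put
$$s=\frac p2,\qquad \gamma=\mu\eta B,\qquad \mathcal H_p=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|^p .$$
Then $\mathcal H=\mathcal H_2$ is the difficulty measure of [1]. The constants $c_p$, $C_p$, $C$, and those hidden in $\lesssim$, depend only on $p$. Starting points are deterministic.

### 2.1 SVRG and Related Work

Johnson and Zhang [2] analyzed SVRG with a uniformly chosen inner iterate as snapshot. Xiao and Zhang [3] used the average of the inner iterates, and subsampled snapshot gradients appear in [4]. Geometric epochs are used in [1, 5, 6, 7].

In the strongly convex case these analyses bound $\mathbb EF$ or $\mathbb E\|x-x^*\|^2$. Without a noise floor, Markov's inequality turns a linear rate into a good high-probability bound. With a noise floor, as for SCSG with $B<n$, it costs a factor $1/\delta$ at confidence $1-\delta$. Repeated runs can boost the confidence [8], but our question concerns a single run.

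For constant-stepsize SGD, each fixed moment is bounded once $\eta L$ is below a constant depending on its order [9]. SGD can inherit heavy tails from heavy-tailed gradients [10]. It can also create them when individual steps are sometimes expansive [11, 12], by the multiplicative mechanism of Kesten [13]. Our lower bound is multiplicative too. However, its noise at the optimum is bounded, and every inner step is a contraction once the snapshot is fixed. We know of no earlier sharp threshold for moments above the second in the SVRG family.

### 2.2 SCSG

> **Algorithm 1 (SCSG [1]).** For $j=1,2,\dots$, set $x_0=\tilde x_{j-1}$ and do the following.
>
> 1. Draw a uniform subset $\mathcal I\subset[n]$ of size $B$.
> 2. Draw $N$ with $P(N=k)=\frac1{B+1}\big(\frac B{B+1}\big)^k$ for $k\ge0$.
> 3. For $k=0,\dots,N-1$, draw $i_k$ uniformly from $[n]$ and set
> $$\nu_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x_0)+\nabla f_{\mathcal I}(x_0),\qquad x_{k+1}=x_k-\eta\nu_k .$$
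> 4. Set $\tilde x_j=x_N$.

All draws are independent. Table 1 compares the known result with ours.

| Method and problem | Moment | Admissible $\eta L$ | Source |
|---|---|---|---|
| SCSG | $2$ | constant | [1] |
| SCSG | $p>2$ | $c_pB^{-a_p}$, and this is sharp | Theorems 3.2, 3.3 |
| Fixed epoch, averaged snapshot, $\gamma\ge C_p$ | $p\ge2$ | $c_p$ | Proposition 4.1 |
| SCSG on quadratics, $\gamma\ge1$ | $p\ge2$ | $c_p$ | Proposition 4.2 |

*Table 1: Stepsizes that keep a moment of $\|\tilde x_T-x^*\|$ bounded.*

## 3 Moment Analysis

Mean-square analyses rest on one fact: $\frac12\|x-x^*\|^2$ decreases along $-\nabla f$ at rate at least $F$. We need a potential that decreases at rate $F^s$, with no loss in the condition number. Distances to a sublevel set are a familiar tool for subgradient methods (see, e.g., [14]). We integrate them over all levels.

**Lemma 3.1.** *For $s>1$ let*
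$$W(x)=\frac{s(s-1)}2\int_0^\infty \operatorname{dist}\big(x,\{F\le\lambda\}\big)^2\,\lambda^{s-2}\,d\lambda ,$$
*and for $s=1$ let $W(x)=\frac12\|x-x^*\|^2$. Then $W$ is differentiable, and*
$$0\le W(x)\le \tfrac s2\|x-x^*\|^2F(x)^{s-1},\qquad \langle\nabla W(x),\nabla f(x)\rangle\ge F(x)^s,$$
$$\|\nabla W(x)-\nabla W(y)\|\le s\max\{F(x),F(y)\}^{s-1}\|x-y\| .$$

### 3.1 Below the Critical Stepsize

**Theorem 3.2.** *Assume A1 and A2. Let $p\ge2$ and $\eta L\le c_pB^{-a_p}$. Then*
$$\mathbb E\|\tilde x_T-x^*\|^p\le C_pB^{s}\Big(1-\frac{\gamma}{4p+2\gamma}\Big)^T\|\tilde x_0-x^*\|^p+C_p(1+\gamma)^{s}\Big[\Big(\frac{\eta\mathcal H}{\mu}\Big)^{s}+\frac{\eta^{p-1}\mathcal H_p}{\mu}\Big]I(B<n).$$
*The constants $c_p>0$ and $C_p$ can be chosen uniformly over bounded ranges of $p$.*

When $\gamma$ is constant, the noise floor has order
$$\mu^{-p}\big[(\mathcal H/B)^{s}+\mathcal H_p/B^{p-1}\big].$$
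This is Rosenthal's bound for the $p$-th moment of the batch mean $\nabla f_{\mathcal I}(x^*)/\mu$. When $B=n$, the largest allowed stepsize reaches any $L^p$ accuracy at an expected cost of $O(n+\kappa n^{a_p})$ gradients, times a logarithm.

### 3.2 Above the Critical Stepsize

Write $x=(u,v)\in\mathbb R^2$. Given $\theta,\gamma>0$ and $b\ge0$, define the components by
$$\eta f_i(x)=\frac{\gamma}{2B}\|x\|^2+\theta\varphi_i(x),\tag{2}$$
where

- $\varphi_i=\frac12(u_-^2+v_-^2)$ for $\lfloor n/2\rfloor$ indices, the *wall* components;
- $\varphi_i=\frac14(u+v)_+^2$ for $\lceil n/(\theta B)\rceil$ indices, the *rare* components;
- $\varphi_i=b(v-u)$ for one index and $\varphi_i=-b(v-u)$ for another;
- $\varphi_i=0$ for the rest.

The minimizer is $0$, and $\mathcal H=0$ exactly when $b=0$.

**Theorem 3.3.** *For every $\gamma>0$ there is $c\in(0,1)$ with the following property. Let $B\le n$ and $\theta\le\min\{c,\eta L/2\}$, and suppose that $\Gamma:=c\,\theta^2\sqrt B\ge2$. Put*
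$$Q=\frac{c}{\theta^2B},\qquad \beta=\frac{\log(1/Q)}{\log\Gamma}.$$
*Then problem (2) satisfies A1 and A2 with $\mu=\gamma/(\eta B)$, and $\sup_T\mathbb E\|\tilde x_T\|^2<\infty$. Moreover:*

1. *From $\tilde x_0=(0,-1)$ we have $P(\|\tilde x_T\|\ge\Gamma^T)\ge Q^T$. Hence $\mathbb E\|\tilde x_T\|^p\ge\Gamma^{(p-\beta)T}$.*
2. *If $b>0$ and $B<n$, then for every starting point there is $c'>0$, depending on the problem, such that*
$$\liminf_{T\to\infty}P(\|\tilde x_T\|\ge t)\ge c'\,t^{-\beta}\qquad\text{for all }t\ge1 .$$

Informally, the exponents arise as follows. Suppose the iterate lies against a wall, at distance $D$ from the origin. A rare component pushes it into the wall to depth about $\theta D$, and it comes out after about $1/\theta$ steps. An epoch contains about $1/\theta$ such excursions, so it ends during one with probability about $1/(\theta^2B)$. The next epoch then performs a random walk with steps of size $\theta^2D$, which travels a distance $\theta^2\sqrt B\,D$. The $p$-th moment grows when $(\theta^2\sqrt B)^p\gg\theta^2B$, and this is (1).

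The proof of part 1 uses only that $P(N=k)\ge1/(2B)$ for $k\le B/10$. So part 1 also holds for a uniformly chosen snapshot, as in [2].

Let $p^*(\eta L,B)$ be the supremum of those $p$ for which $\sup_T\mathbb E\|\tilde x_T-x^*\|^p<\infty$ for every $n\ge B$, every problem satisfying A1 and A2, and every starting point.

**Corollary 3.4.**

1. *Fix $p>2$ and $\gamma>0$. There is $\Lambda=\Lambda(p,\gamma)$ such that the following holds for all large $B$, all $n\ge B$ and all $\eta L\ge\Lambda B^{-a_p}$. Some planar problem with $\mu\eta B=\gamma$ and $\mathcal H=0$ has $\mathbb E\|\tilde x_T-x^*\|^p\ge2^T$ for every $T$.*
2. *If $\eta L=B^{-a}$ with $a>0$, then as $B\to\infty$,*
$$p^*\to\frac{2-4a}{1-4a}\quad\text{if } a<\tfrac14,\qquad p^*\to\infty\quad\text{if } a\ge\tfrac14 .$$
3. *If $\eta L$ is a sufficiently small constant, then $p^*=2+\Theta(1/\log B)$.*

For $B\gtrsim\kappa$, Corollaries 3.8 and 3.9 of [1] choose $\eta$ so that $\gamma$ is constant. Under that tuning, (1) becomes a condition on the batch size.

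**Corollary 3.5.** *Fix $p>2$ and $\gamma>0$, and let $\eta=\gamma/(\mu B)$. Among large $B$, the critical batch size for a bounded $p$-th moment is*
$$B\asymp\kappa^{\,4(p-1)/(3p-2)},$$
*up to constants depending on $p$ and $\gamma$.*

A batch of order $\kappa$ therefore controls the mean of the suboptimality, whereas its variance requires a batch of order $\kappa^{6/5}$.

## 4 More Details on the Source of the Tails

### 4.1 Comparison with SGD

Every component in (2) is $\mu$-strongly convex. SGD with the same stepsize therefore satisfies, on every sample path,
$$\|x_k\|\le(1-\eta\mu)^k\|x_0\|+\max_i\|\nabla f_i(0)\|/\mu .$$
By Theorem 3.3, the long-run $(1-\delta)$-quantile of $F$ under SCSG is instead at least of order $\delta^{-2/\beta}$. At a constant stepsize, $2/\beta\to1$ as $B\to\infty$. So the exponent given by Markov's inequality cannot be improved uniformly in $B$.

### 4.2 Averaged Snapshots

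Subsampling and variance reduction do not by themselves force (1). Averaging as in [3] removes the dependence on $B$.

**Proposition 4.1.** *Modify Algorithm 1 by taking $N=B$ and $\tilde x_j=\frac1B\sum_{k<B}x_k$. Assume A1 and A2, $\eta L\le c_p$ and $\gamma\ge C_p$. Then*
$$\mathbb E\big[F(\tilde x_j)^s\mid\tilde x_{j-1}\big]\le\tfrac12F(\tilde x_{j-1})^s+C_p\,\eta^s\big(\mathcal H^s+B^{1-s}\mathcal H_p\big).$$

### 4.3 Quadratic Objectives

The effect is also absent from least squares, so it cannot be found by studying a quadratic model of the objective.

**Proposition 4.2.** *Assume A1 and A2, and let every $f_i$ be quadratic. If $\eta L\le c_p$ and $\gamma\ge1$, then Algorithm 1 satisfies $\sup_T\mathbb E\|\tilde x_T-x^*\|^p<\infty$.*

## 5 Discussion

Random and averaged snapshots have comparable guarantees in expectation, but they behave very differently for every $p>2$. Geometric stopping costs a factor $B^{a_p}$ in the stepsize, and this cost is exact up to constants.

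Our results concern the worst case for large $B$. The constants are far from optimized, and we make no claim about how often the excursions occur on real data. When $\mathcal H=0$ or $B=n$, the iterates in our example still converge almost surely, and the growth of the moments comes from increasingly rare paths.

We have not determined how $c_p$ depends on $p$. That dependence governs how fast $p^*$ grows once $\eta L\ll B^{-1/4}$.

## A Lemmas

In Appendices A, B and D we rescale and translate so that $L=1$, $x^*=0$ and $f=F$, and we assume $\eta\le1$. We condition on the snapshot $x_0$ and let the inner loop run forever, independently of $N$. Write $\mathbb E_i$ for the expectation over the current index. For $q\ge2$, put
$$e=\nabla f_{\mathcal I}(x_0)-\nabla f(x_0),\qquad U_q(x)=\|x\|^{q-2}f(x).$$

**Lemma A.1** ([1, Lemma A.2]). *If $\phi$ has polynomial growth, then*
$$\mathbb E\phi(x_N)-\phi(x_0)=B\,\mathbb E[\phi(x_{N+1})-\phi(x_N)].$$

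The identity is summation by parts. To check integrability, note that $x\mapsto x-\eta\nabla f_i(x)$ is nonexpansive, so $\|x_k-x_0\|\le k\eta\|\nabla f_{\mathcal I}(x_0)\|$. In particular, all moments below are finite.

**Lemma A.2** (Burkholder–Rosenthal inequality; see [15]). *For martingale differences $X_k$ in a Hilbert space and $p\ge2$,*
$$\mathbb E\Big\|\sum_kX_k\Big\|^p\lesssim\mathbb E\Big(\sum_k\mathbb E\big[\|X_k\|^2\mid\mathcal F_{k-1}\big]\Big)^{p/2}+\mathbb E\max_k\|X_k\|^p .$$

**Lemma A.3.** *We have $\mathbb Ee=0$ and $\mathbb E_i\nu_k=\nabla f(x_k)+e$. For $q\in\{2,p\}$,*
$$\mathbb E_i\|\nu_k\|^q\lesssim U_q(x_k)+U_q(x_0)+\|e\|^q,$$
$$\mathbb E\|e\|^q\lesssim\Big(\frac{f(x_0)+\mathcal H}{B}\Big)^{q/2}+\frac{U_q(x_0)+\mathcal H_q}{B^{q-1}} .$$

**Proof.** The two identities are immediate. Let $G_i(x)=\nabla f_i(x)-\nabla f_i(0)$. Co-coercivity gives $\mathbb E_i\|G_i(x)\|^2\le2f(x)$, and smoothness gives $\|G_i(x)\|\le\|x\|$. Hence $\mathbb E_i\|G_i(x)\|^q\le2U_q(x)$. The first bound now follows from
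$$\nu_k=G_{i_k}(x_k)-\big(G_{i_k}(x_0)-\mathbb E_iG_i(x_0)\big)+e .$$

For a batch drawn with replacement, the second bound follows from Lemma A.2. Complete the distinct indices of such a batch, uniformly at random, to a set $\mathcal I$ of size $B$. Then $\mathcal I$ is uniform, and given $\mathcal I$ each original index is uniform on $\mathcal I$. So $e$ is a conditional expectation of the with-replacement error, and Jensen's inequality applies. ∎

**Proof of Lemma 3.1.** The case $s=1$ is immediate. For $s>1$, let $P_\lambda$ be the projection onto $\{f\le\lambda\}$. The vector $x-P_\lambda x$ has norm at most $\|x\|$ and vanishes for $\lambda\ge f(x)$. This gives the bound on $W$ and, by dominated convergence,
$$\nabla W(x)=s(s-1)\int_0^\infty(x-P_\lambda x)\,\lambda^{s-2}\,d\lambda .$$
Convexity gives $\langle x-P_\lambda x,\nabla f(x)\rangle\ge(f(x)-\lambda)_+$, and integrating yields $f(x)^s$. Finally, $x\mapsto x-P_\lambda x$ is nonexpansive, and only $\lambda\le\max\{f(x),f(y)\}$ contributes to $\nabla W(x)-\nabla W(y)$. ∎

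## B One-Epoch Analysis

Let $\varepsilon\in(0,1)$ be a small constant depending on $p$, to be fixed below. Until then, hidden constants do not depend on it. Set
$$c_p=\varepsilon^p,\qquad \alpha=\varepsilon^{-p}\eta\,(\eta^2B)^{s-1}.$$
The assumption $\eta\le c_pB^{-a_p}$ gives
$$\eta\le\varepsilon^p,\qquad \alpha\le(\eta^2B)^{s-1},\qquad \alpha\eta^{p-1}=\varepsilon^{-p}\eta^{2p-2}B^{s-1}\le\varepsilon^p .\tag{3}$$
The last inequality is the only place where the exponent $a_p$ is needed.

Define
$$V(x)=\tfrac1p\|x\|^p+\alpha W(x),\qquad \omega(x)=\|x\|^{p-2}+\alpha f(x)^{s-1},\qquad \Psi=\omega f=U_p+\alpha f^s .$$
By Lemma 3.1 and A2,
$$V\le\frac p\mu\Psi,\qquad\langle\nabla V,\nabla f\rangle\ge\Psi,\qquad \|\nabla V(x)-\nabla V(y)\|\lesssim\big(\omega(x)+\omega(y)\big)\|x-y\| .\tag{4}$$
Smoothness gives $\sqrt{f(x+h)}\le\sqrt{f(x)}+\|h\|$. Hence $\omega(x+h)\lesssim\omega(x)+(1+\alpha)\|h\|^{p-2}$, and so
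$$V(x+h)\le V(x)+\langle\nabla V(x),h\rangle+C\omega(x)\|h\|^2+C(1+\alpha)\|h\|^p .\tag{5}$$
With $\alpha=0$, this is the usual Taylor bound for $\|x\|^p/p$.

We measure the displacement and the noise of an epoch by
$$\Delta=\|x_N-x_0\|,\qquad \rho^2=\eta^2B\big(f(x_0)+f(x_N)\big)+\eta^2B^2\|e\|^2,\qquad J_q=\eta^qB\,\mathbb E\|\nu_N\|^q .$$
Then $\eta B\|e\|\le\rho$, and $\eta^2B\,\mathbb E_i\|\nu_N\|^2\lesssim\rho^2$ by Lemma A.3. We compare these quantities with
$$\mathcal D=\eta B\big(\Psi(x_0)+\mathbb E\Psi(x_N)\big),\qquad \mathcal N=(\eta^2B\mathcal H)^s+\eta^pB\mathcal H_p .$$

**Lemma B.1.** *The quantity $R:=\mathbb E\rho^p+(1+\alpha)J_p$ satisfies $R\lesssim\varepsilon^p\mathcal D+\mathcal N$.*

**Proof.** By Lemma A.3,
$$\mathbb E\rho^p\lesssim(\eta^2B)^s\big(f(x_0)^s+\mathbb Ef(x_N)^s\big)+\eta^pB\,U_p(x_0)+\mathcal N .$$
Since $(\eta^2B)^s=\varepsilon^p\alpha\eta B$ and $\eta^{p-1}\le\varepsilon^p$, the right side is $\lesssim\varepsilon^p\mathcal D+\mathcal N$. The same lemma gives
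$$(1+\alpha)J_p\lesssim(1+\alpha)\eta^{p-1}\mathcal D+(1+\alpha)B^{1-p}\,\mathbb E\rho^p .$$
By (3), the two coefficients are at most $2\varepsilon^p$ and $2$. ∎

**Lemma B.2.** *For small $\varepsilon$,*
$$\mathbb E\Delta^2\lesssim\eta Bf(x_0)+\eta^2B\mathcal H,\qquad \mathbb E\rho^2\lesssim\eta^2B\big(f(x_0)+\mathcal H\big),\qquad \mathbb E\Delta^p\lesssim\mathcal D+R .$$

**Proof.** Fix $z\in\{0,x_0\}$ and $q\in\{2,p\}$, and let $Y=\|x_N-z\|$. Apply Lemma A.1 to $\|\cdot-z\|^q/q$. The Taylor bound and the convexity of $f$ give
$$\tfrac1q\mathbb EY^q+\eta B\,\mathbb E\big[Y^{q-2}f(x_N)\big]\le\tfrac1q\|x_0-z\|^q+\mathbb E\big[Y^{q-2}\big(\eta Bf(z)+\rho Y+C\rho^2\big)\big]+CJ_q .$$

Take $q=2$ and $z=x_0$. Since $J_2\lesssim\mathbb E\rho^2$,
$$\tfrac14\mathbb E\Delta^2+\eta B\,\mathbb Ef(x_N)\le\eta Bf(x_0)+C\,\mathbb E\rho^2 .$$
Lemma A.3 gives $\mathbb E\rho^2\lesssim\eta^2B(f(x_0)+\mathbb Ef(x_N)+\mathcal H)$. For small $\eta$ the term in $\mathbb Ef(x_N)$ is absorbed on the left, and the first two claims follow.

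For $q=p$, Young's inequality gives
$$\mathbb EY^p\lesssim\|x_0-z\|^p+(\eta Bf(z))^s+R .$$
Using both choices of $z$,
$$\mathbb E\Delta^p\lesssim\min\big\{\|x_0\|^p,(\eta Bf(x_0))^s\big\}+R\le\eta B\,U_p(x_0)+R\le\mathcal D+R .\qquad∎$$

**Theorem B.3.** *For small $\varepsilon$,*
$$\mathbb EV(x_N)+\eta B\,\mathbb E\Psi(x_N)\le V(x_0)+\tfrac18\mathcal D+C_p\big(\eta^2B\mathcal H\|x_0\|^{p-2}+\mathcal N\big).$$

**Proof.** Apply Lemma A.1 to $V$ and use (5). We handle the bias as in [1]: since $\mathbb Ee=0$,
$$\mathbb E\langle\nabla V(x_N),e\rangle=\mathbb E\langle\nabla V(x_N)-\nabla V(x_0),e\rangle .$$
Together with (4), this gives
$$\mathbb EV(x_N)+\eta B\,\mathbb E\Psi(x_N)\le V(x_0)+C\,\mathbb E\big[\rho(\rho+\Delta)\big(\omega(x_0)+\omega(x_N)\big)\big]+CR .$$
By (3), $\alpha f^{s-1}\le\rho^{p-2}$ at both $x_0$ and $x_N$. Therefore
$$\omega(x_0)+\omega(x_N)\lesssim\|x_0\|^{p-2}+(\rho+\Delta)^{p-2}.$$
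Young's inequality, Lemmas B.1 and B.2, and $\eta\le\varepsilon^2$ bound the two resulting terms:
$$\|x_0\|^{p-2}\,\mathbb E[\rho(\rho+\Delta)]\lesssim\|x_0\|^{p-2}\big(\varepsilon\,\mathbb E\Delta^2+\varepsilon^{-1}\mathbb E\rho^2\big)\lesssim\varepsilon\mathcal D+\varepsilon^{-1}\eta^2B\mathcal H\|x_0\|^{p-2},$$
$$\mathbb E\big[\rho(\rho+\Delta)^{p-1}\big]\lesssim\varepsilon\,\mathbb E\Delta^p+\varepsilon^{1-p}\,\mathbb E\rho^p\lesssim\varepsilon\mathcal D+\varepsilon^{1-p}\mathcal N .$$
Lemma B.1 also bounds $CR$. Now fix $\varepsilon$ so that the total coefficient of $\mathcal D$ is at most $1/8$. ∎

**Proof of Theorem 3.2.** Since $\Psi(x)\ge\frac\mu2\|x\|^p$, Young's inequality gives
$$C_p\,\eta^2B\mathcal H\|x_0\|^{p-2}\le\tfrac18\eta B\,\Psi(x_0)+C\gamma(\eta\mathcal H/\mu)^s .$$
Let $\mathcal L=V+\frac12\eta B\Psi$. Theorem B.3 yields
$$\mathbb E\mathcal L(x_N)\le\mathcal L(x_0)-\tfrac14\eta B\,\Psi(x_0)+C(\gamma+\gamma^s)(\eta\mathcal H/\mu)^s+C\gamma\,\eta^{p-1}\mathcal H_p/\mu .$$
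By (4), $\frac14\eta B\Psi\ge\frac{\gamma}{4p+2\gamma}\mathcal L$. Iterate over the epochs, and use $\|x\|^p/p\le\mathcal L(x)\lesssim B^s\|x\|^p$.

The quantities $\mathcal H$ and $\mathcal H_p$ entered only through $e$, which vanishes when $B=n$. Every constant used is uniform over bounded ranges of $p$. ∎

## C Analysis of the Planar Example

Call a point *loaded with depth* $\delta>0$ if one coordinate equals $-\delta$ and the other lies in $[0,12\delta/\theta]$.

**Lemma C.1.** *In the setting of Theorem 3.3, let $c$ be small enough. If a snapshot is loaded with depth $\delta$, then with probability at least $Q$ the next snapshot is loaded with depth at least $\Gamma\delta$.*

**Proof.** The hypotheses give $\theta\le c$ and $\theta^4B\ge4/c^2$. So it suffices to argue in the limit $\theta\to0$, $\theta^4B\to\infty$. All estimates are uniform in $n\ge B$ and in the snapshot. Put
$$\varepsilon=\frac{10^{-6}}{1+\gamma},\qquad K=\lfloor\varepsilon B\rfloor,\qquad \sigma=\theta\delta\sqrt K .$$
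Let $r_1$ and $r_2$ be the fractions of wall and rare components, and $\hat r_1,\hat r_2$ their fractions in the batch. Then $r_1\to1/2$ and $r_2\theta B\to1$. Let $\xi_k$ and $\zeta_k$ indicate that $i_k$ is a wall component and a rare component, respectively.

*Step 1: an event of constant probability.* Consider three conditions.

- **(G1)** The batch contains both linear components or neither. Also $|\hat r_1-r_1|\le2/\sqrt B$ and $\hat r_2\le16r_2$.
- **(G2)** For all $k\le3K$, $\big|K^{-1/2}\sum_{l<k}(r_1-\xi_l)-\min\{k/K,1\}\big|\le1/100$.
- **(G3)** Each of $[0,K)$, $[K,2K)$ and $[2K,3K)$ contains between $\varepsilon/(2\theta)$ and $2\varepsilon/\theta$ rare draws. Any two of these draws are more than $1/\theta$ apart.

By the inequalities of Chebyshev and Markov, (G1) has probability at least $\frac12-\frac1{16}-\frac1{16}-o(1)$. The probability of (G2) is bounded away from zero, by Donsker's theorem and the full support of Wiener measure.

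For (G3), each count is binomial with mean $(1+o(1))\varepsilon/\theta\to\infty$. The expected number of close pairs is at most $3Kr_2^2/\theta=O(1/(\theta^3B))$. So (G3) has probability $1-o(1)$.

The batch is independent of the inner indices. Hence all three conditions hold with probability at least some constant $c_0>0$. We work on this event.

*Step 2: the recursion.* The linear components cancel, so by symmetry we may take $v_0=-\delta$ and $0\le u_0\le12\delta/\theta$. Both $\delta$ and $u_0$ are $o(\sigma)$. Put $w_k=(u_k+v_k)_+$, so that $w_0\le u_0$. The inner loop is
$$u_{k+1}=\Phi_k(u_k)-m_k,\qquad v_{k+1}=\Phi_k(v_k)+S_{k+1}-S_k-m_k,$$
where
$$\Phi_k(t)=\Big(1-\frac\gamma B\Big)t+\theta\xi_kt_-,\qquad S_k=\theta\delta\sum_{l<k}(\hat r_1-\xi_l),\qquad m_k=\frac\theta2\big[\zeta_k(w_k-w_0)+\hat r_2w_0\big].$$
The map $\Phi_k$ multiplies its argument by a number in $[1-2\theta,1]$, and $\Phi_k(t)\ge t-(\gamma/B)t_+$. By (G1) and (G2),
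$$\big|S_k-\sigma\min\{k/K,1\}\big|\le\sigma/50\qquad(k\le3K).\tag{6}$$

*Step 3: upper bounds.* By (G3), $\sum_{k<3K}(m_k)_-\le3\varepsilon w_0\le u_0$. Since $\Phi_k(t)\le t_+$, we get $u_k\le2u_0$.

For $k\ge1$, let $l<k$ be the last time at which $v_l\le0$. Summing from $l$ gives $v_k\le S_k-S_l+u_0$. By (6), each of $u_k$, $v_k$ and $w_k$ is at most $2\sigma$ for $k\le3K$.

*Step 4: lower bounds.* By Step 3, the terms $(\gamma/B)t_+$ total at most $6\varepsilon\gamma\sigma$ in each coordinate. Also
$$\sum_{k<3K}(m_k)_+\le6\varepsilon\sigma+24\,\theta Kr_2u_0=6\varepsilon\sigma+o(\sigma).$$
Hence $u_k\ge-0.01\sigma$ and $v_k\ge0.97\sigma$ for $K\le k\le3K$. On this range $w_k-w_0\ge0.9\sigma$, so
$$m_k\ge\zeta_k\,\theta\sigma/3\qquad(K\le k<3K).\tag{7}$$

*Step 5: excursions into the wall.* By (7), once $u_k\le0$ at a time $k\ge K$, it stays nonpositive until time $3K$. This happens by time $2K$. Otherwise (G3) and (7) would give $0<u_{2K}\le2u_0-\varepsilon\sigma/6$, and the right side is negative.

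A rare draw at a time $l\in[2K,3K)$ therefore gives $u_{l+1}\le-\theta\sigma/3$. For $l<k\le\min\{l+1/(4\theta),3K\}$ we then have
$$u_k\le-(1-2\theta)^{k-l-1}\,\theta\sigma/3\le-\theta\sigma/6 .$$
At these times $0\le v_k\le2\sigma\le12|u_k|/\theta$. So $x_k$ is loaded, with depth at least $\theta\sigma/6=\theta^2\sqrt K\,\delta/6$.

By (G3), the number of such times is at least
$$\Big(\frac{\varepsilon}{2\theta}-1\Big)\Big\lfloor\frac1{4\theta}\Big\rfloor\ge\frac{\varepsilon}{10\theta^2}.$$
The variable $N$ is independent of the path, and it equals each of these times with probability at least $1/(2B)$. The overall probability is thus at least $c_0\varepsilon/(20\theta^2B)$. Taking $c$ small completes the proof. ∎

**Proof of Theorem 3.3.** Each $\varphi_i$ is convex and $1$-smooth, and $\gamma/B\le\theta$ for small $c$. So each $f_i$ is $\gamma/(\eta B)$-strongly convex and $L'$-smooth, where $L'=2\theta/\eta\le L$. Theorem 3.2, applied with $p=2$ and $L'$ in place of $L$, bounds the second moments. Part 1 follows by iterating Lemma C.1.

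For part 2, the second-moment bound gives a ball that contains $\tilde x_T$ with probability at least $1/2$, for every $T$. An epoch with $N=1$ is the batch gradient step $x\mapsto x-\eta\nabla f_{\mathcal I}(x)$. We use two kinds of such epochs.

- If $\mathcal I$ contains both linear components or neither, the step is a contraction that fixes $0$.
- If $\mathcal I$ contains only the first linear component, which is possible because $B<n$, the step maps $0$ to $(\theta b/B)(1,-1)$. This is an interior point of the set of loaded points.

A fixed number of epochs of the first kind, followed by one of the second, maps the whole ball to loaded points of depth at least some $\delta_0\in(0,1]$. So for all large $T$, the point $\tilde x_T$ is loaded with depth at least $\delta_0$ with probability at least some $c_1>0$.

Now apply Lemma C.1 for $j=\lceil\log_\Gamma(t/\delta_0)\rceil$ further epochs. For all large $T$,
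$$P(\|\tilde x_T\|\ge t)\ge c_1Q^j\ge c_1Q\,(t/\delta_0)^{-\beta}.\qquad∎$$

**Proof of Corollaries 3.4 and 3.5.** Take $b=0$ and $\theta=\frac12\Lambda B^{-a_p}$. Since $0<a_p<1/4$, the hypotheses of Theorem 3.3 hold for large $B$. Moreover,
$$Q\Gamma^p=c^{p+1}\theta^{2p-2}B^{(p-2)/2}=c^{p+1}(\Lambda/2)^{2p-2}.$$
This is at least $2$ for large $\Lambda$, which proves part 1.

Part 2 follows from part 1 and Theorem 3.2. Indeed, $p\mapsto a_p$ increases from $0$ to $1/4$, and its inverse is $a\mapsto(2-4a)/(1-4a)$.

For part 3, let $\underline c=\inf_{2\le p\le3}c_p>0$ and $\eta L<\underline c$. Theorem 3.2 applies to $p\le3$ whenever $B^{a_p}\le\underline c/(\eta L)$, so $p^*\ge2+\Omega(1/\log B)$. Theorem 3.3 with a constant $\theta$ gives $p^*\le\beta=2+O(1/\log B)$.

Finally, Corollary 3.5 follows by substituting $\eta L=\gamma\kappa/B$ in Theorem 3.2 and in part 1, since $1-a_p=(3p-2)/(4p-4)$. ∎

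## D Proofs for Section 4

**Proof of Proposition 4.1.** Let
$$Z_k=\|x_k\|^2+\eta\sum_{l<k}f(x_l),\qquad \bar Z_k=Z_k+\eta f(x_k)\le2Z_k .$$
For $a\ge0$, the quantity $(\|x\|^2+a)^s$ is the $p$-th power of the norm of $(x,\sqrt a)$. The Taylor bound therefore gives
$$\mathbb E_iZ_{k+1}^s\le\bar Z_k^s+\bar Z_k^{s-1}\big(-p\eta f(x_k)+p\eta\|e\|\|x_k\|+C\eta^2\,\mathbb E_i\|\nu_k\|^2\big)+C\eta^p\,\mathbb E_i\|\nu_k\|^p .$$
By convexity, $\bar Z_k^s\le Z_k^s+s\eta f(x_k)\bar Z_k^{s-1}$. This leaves the negative term $-s\eta f(x_k)\bar Z_k^{s-1}$. For small $\eta$, it absorbs the terms in $f(x_k)$ and $U_p(x_k)$ that come from Lemma A.3.

Put $\rho_0^2=\eta^2Bf(x_0)+\eta^2B^2\|e\|^2$. Young's inequality gives
$$\mathbb E_iZ_{k+1}^s\le(1+1/B)Z_k^s+C\rho_0^p/B+C\eta^pU_p(x_0).$$
Iterating and using Lemma A.3,
$$\mathbb EZ_B^s\lesssim\|x_0\|^p+(\eta^2Bf(x_0))^s+\eta^pB\,U_p(x_0)+\mathcal N .$$
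Now $\eta Bf(\tilde x_j)\le Z_B$ by convexity, and $\|x_0\|^2\le2\eta Bf(x_0)/\gamma$ by A2. Dividing by $(\eta B)^s$,
$$\mathbb Ef(\tilde x_j)^s\lesssim\big(\gamma^{-s}+\eta^s+\eta^{p-1}\gamma^{1-s}\big)f(x_0)^s+\eta^s\big(\mathcal H^s+B^{1-s}\mathcal H_p\big).$$
Taking $\gamma$ large and $\eta$ small proves the claim. ∎

**Proof of Proposition 4.2.** Let $A_i$ be the Hessians, $A$ their mean and $\hat A$ their batch mean. Then $\tilde x_j=M_j\tilde x_{j-1}+\ell_j$, where the pairs $(M_j,\ell_j)$ are i.i.d. and have all moments.

It suffices to find $\lambda<1$ with $\mathbb E\|M_1^\top y\|^p\le\lambda^p$ for every unit vector $y$. The operator norm of a product of $T$ of the matrices then has $L^p$ norm at most $d\lambda^T$, and the claim follows by summing.

Reversing the order of the inner indices shows that $M_1^\top y$ has the law of
$$y_N+\eta\sum_{k<N}(A_{i_k}-A)y_k-(\hat A-A)z,\tag{8}$$
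where $y_0=y$, $y_{k+1}=(I-\eta A_{i_k})y_k$ and $z=\eta\sum_{k<N}y_k$. We have $\|y_k\|\le1$ and
$$\mathbb E_i\|y_{k+1}\|^2\le\|y_k\|^2-\eta\,y_k^\top Ay_k .\tag{9}$$
Hence the first term in (8) satisfies
$$\mathbb E\|y_N\|^p\le\mathbb E(1-\eta\mu)^N=\frac1{1+\gamma}\le\frac12 .$$

Let $\Sigma=\eta\sum_{k\ge0}y_k^\top Ay_k$. By (9), every tail of this sum has conditional mean at most $1$. Expanding $\Sigma^m$ over ordered indices gives $\mathbb E\Sigma^m\le m!$ for every positive integer $m$.

Given $N$, the second term in (8) is a martingale. Its increments are bounded by $\eta$ and its predictable variation by $\eta\Sigma$. By Lemma A.2, its $p$-th moment is $\lesssim\eta^s$.

In the third term, $z$ is independent of the batch, $\|z\|\le\eta N$ and $z^\top Az\le\eta N\Sigma$. Apply Lemma A.3 at the point $z$ to the components $\frac12x^\top A_ix$. The $p$-th moment of this term is $\lesssim\eta^s+\eta^{p-1}$.

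So (8) has $L^p$ norm at most $2^{-1/p}+C\sqrt\eta$, which is less than $1$ for small $\eta$. ∎
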